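# The Price of Local Communication in Online Kernel Regression over Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the worst-case regret of online kernel regression over graphs (KRG) with $D$ random Fourier features when all nodes know the input, each node observes only its own target, and neighbors communicate once per sample. The $N$ samples and the graphs are fixed in advance but otherwise follow no statistical model. Let $\kappa$ bound the spectrum of $\mathbf S=\mathbf I+\beta\mathbf L$, where $\beta\mathbf L$ is the scaled Laplacian, and let the targets satisfy $\|\mathbf t\|^2\le P$ and $\mathbf t^{\mathrm T}\mathbf S^{-1}\mathbf t\le Q\le P$. Set $\Lambda=\sqrt\kappa$ for static graphs and $\Lambda=\kappa$ for time-varying graphs. For large $\kappa$, at least $\Lambda$ nodes, $D\ge2$, ridge parameter $\alpha\le1$, and $N\ge D\Lambda\log(\kappa/\alpha)$, the minimax regret is of order $D\min\{P,\Lambda Q\}\log(N/D)+D\Lambda Q\log(\kappa/\alpha)$. The upper bounds are attained by recursive least squares algorithms in which each node broadcasts one scalar per sample. The lower bounds allow messages of any size. For $P=Q$, the coefficient of $\log N$ is exactly the centralized one. For $P\ge\sqrt\kappa\,Q$ on static graphs, it is larger by a factor of order $\sqrt\kappa$.**

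***Index Terms*—kernel regression on graphs, distributed recursive least squares, minimax regret, time-varying graphs**

## I. Introduction

Kernel regression over graphs (KRG) learns a map from an arbitrary input to a graph signal while penalizing outputs that vary across edges [2]. Elias, Gogineni, Martins, and Werner [1] combined it with random Fourier features (RFF) [3] and obtained two kinds of online algorithms. Their stochastic-gradient KRG (SGKRG) multiplies by the Laplacian once per sample, so the nodes can run it by exchanging one scalar with their neighbors. Their recursive least squares KRG (RLSKRG) reproduces the batch solution, but it couples all nodes at every sample. Both are analyzed for stationary data on a static graph. We ask how much of the least-squares performance can be obtained at the communication cost of the SGKRG.

Without communication constraints, online least squares has logarithmic regret [4], [5]. Graph-regularized learning with local messages has been studied under statistical data models [6], [7], and multitask online learning on networks has been studied for general convex losses [8].

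The closest adversarial results concern decentralized learning of one common model. Regret of order $N^{3/4}$ for linear regression was obtained in [9]. For strongly convex losses, Wan et al. [10] showed that $\log N$ must be multiplied by the inverse square root of the spectral gap, and they nearly attained this bound. Qiu, Zhang, and Wan [11] recently treated exp-concave losses and linear regression using block-wise accelerated gossip. Logarithmic bounds for delayed feedback likewise multiply $\log N$ by the delay [12], [13]. In [9]–[11], every agent is scored on the data of the whole network. In KRG, each node produces only its own coordinate of the output, so those lower bounds do not apply.

This work shows that the minimax regret of local KRG is, up to absolute constants,

$$D\min\{P,\Lambda Q\}\log\frac ND+D\Lambda Q\log\frac\kappa\alpha \tag{1}$$

in the parameter range stated in the abstract (Theorem 3). The result has three parts.

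- A local variant of the RLSKRG has regret $PD\log N$ plus a term independent of $N$, even if the graph changes at every sample. No network factor multiplies $\log N$, and for $P=Q$ the coefficient is optimal even among centralized algorithms.
- The additive term in (1) is unavoidable. Acceleration reduces $\Lambda$ from $\kappa$ to $\sqrt\kappa$ on static graphs, but cannot do so on time-varying ones.
- On static graphs, a centralized algorithm pays only for the smoothed target energy $Q$. Local algorithms lose a factor of order $\min\{P/Q,\sqrt\kappa\}$ in the worst case, however large $N$ is. The hard signal is a pulse that crosses the graph faster than messages do.

Section II formulates the problem, and Section III presents the algorithms. Sections IV and V prove the upper and lower bounds. Sections VI and VII discuss complexity and applicability, and Section VIII concludes.

Mathematical notation: vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\mathbf y\|_{\mathbf S}^2=\mathbf y^{\mathrm T}\mathbf S\mathbf y$. The all-ones vector is $\mathbf 1$, the $k$th canonical vector is $\mathbf e_k$, and $\otimes$ is the Kronecker product. Logarithms are natural.

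## II. Background and Problem Formulation

### A. Local Algorithms and Regret

At time $n$ there is an input $\mathbf x_n$, a target $\mathbf t_n\in\mathbb R^K$, and an undirected graph on $K$ nodes with nonnegative weights and Laplacian $\mathbf L_n$. The input is mapped to

$$\mathbf z_n=\sqrt{2/D}\,[\cos(\mathbf v_1^{\mathrm T}\mathbf x_n+b_1)\ \cdots\ \cos(\mathbf v_D^{\mathrm T}\mathbf x_n+b_D)]^{\mathrm T},$$

so $\|\mathbf z_n\|^2\le2$. The frequencies $\mathbf v_i$ are drawn independently from a density. Frequencies and phases are then held fixed.

Fix $\alpha,\beta>0$ and let $\mathbf S_n=\mathbf I+\beta\mathbf L_n$. The KRG loss $\|\mathbf t_n-\mathbf y\|^2+\beta\mathbf y^{\mathrm T}\mathbf L_n\mathbf y$ equals $\|\mathbf t_n\|^2+f_n(\mathbf y)$, where

$$f_n(\mathbf y)=\|\mathbf y\|_{\mathbf S_n}^2-2\mathbf t_n^{\mathrm T}\mathbf y=\|\mathbf y-\mathbf S_n^{-1}\mathbf t_n\|_{\mathbf S_n}^2-\|\mathbf t_n\|_{\mathbf S_n^{-1}}^2. \tag{2}$$

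The regret of predictions $\mathbf y_1,\dots,\mathbf y_N$ is

$$\mathrm{Reg}_N=\sum_{n=1}^Nf_n(\mathbf y_n)-\min_{\mathbf H\in\mathbb R^{D\times K}}\Big\{\sum_{n=1}^Nf_n(\mathbf H^{\mathrm T}\mathbf z_n)+\alpha\|\mathbf H\|_{\mathrm F}^2\Big\}. \tag{3}$$

On a static graph, the minimizer $\mathbf H_{\rm opt}$ is the batch solution of [1], which is also the final RLSKRG estimate.

An algorithm is *local* if each time instant proceeds as follows.

1. Every node receives $\mathbf x_n$ and its own row of $\mathbf L_n$.
2. All nodes simultaneously send messages to their current neighbors.
3. Node $k$ outputs the $k$th entry of $\mathbf y_n$.
4. Node $k$ observes the $k$th entry of $\mathbf t_n$.

The nodes may share a random seed, and expected regret refers to this seed. We make the following assumptions.

- **A1**: $\mathbf S_n\preceq\kappa\mathbf I$ for a known $\kappa\ge2$.
- **A2**: $\|\mathbf t_n\|^2\le P$ and $\|\mathbf t_n\|^2_{\mathbf S_n^{-1}}\le Q$, where $0<Q\le P$.
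- **A3**: The inputs, targets, and graphs are fixed before the seed is drawn.

Since $\mathbf S_n\succeq\mathbf I$, the case $P=Q$ bounds only the energy of the targets. The minimax regret $\mathcal R_N$ is the infimum over local algorithms of the supremum of $\mathrm E[\mathrm{Reg}_N]$ under **A1**–**A3**. In the *static* case, the supremum is restricted to $\mathbf L_n=\mathbf L$, and $\Lambda=\sqrt\kappa$. In the *time-varying* case, there is no such restriction, and $\Lambda=\kappa$.

### B. The Centralized Benchmark

We recall two standard tools [4], [5], [16]. Let $a\mathbf I_D=\mathbf B_0\preceq\mathbf B_1\preceq\cdots\preceq\mathbf B_N$ with $a>0$, and suppose that $\mathbf B_n=\mathbf B_{n-1}+\mathbf z_n\mathbf z_n^{\mathrm T}$ for $n$ in a set $\mathcal I$. Then

$$\sum_{n\in\mathcal I}\|\mathbf z_n\|^2_{\mathbf B_n^{-1}}\le\log\frac{\det\mathbf B_N}{\det\mathbf B_0}\le D\log\Big(1+\frac{\mathrm{tr}(\mathbf B_N-\mathbf B_0)}{aD}\Big). \tag{4}$$

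The first step holds because each summand equals $1-\det\mathbf B_{n-1}/\det\mathbf B_n$. The second is the arithmetic-geometric mean inequality.

**Lemma 1** (Vovk; Azoury and Warmuth). Let $g_n(\mathbf w)=\mathbf w^{\mathrm T}\mathbf M_n\mathbf w-2\mathbf q_n^{\mathrm T}\mathbf w$ with $\mathbf M_n\succeq\mathbf 0$. Put $\mathbf R_n=a\mathbf I+\sum_{i\le n}\mathbf M_i$, $\mathbf r_n=\sum_{i\le n}\mathbf q_i$, and $\mathbf w_n=\mathbf R_n^{-1}\mathbf r_{n-1}$. For every $\mathbf w$,

$$\sum_n[g_n(\mathbf w_n)-g_n(\mathbf w)]\le a\|\mathbf w\|^2+\sum_n\Big[\|\mathbf q_n\|^2_{\mathbf R_n^{-1}}-\|\mathbf M_n\mathbf w_n\|^2_{\mathbf R_{n-1}^{-1}}\Big].$$

*Proof.* Let $V_n=\|\mathbf r_n\|^2_{\mathbf R_n^{-1}}$. Substituting $\mathbf r_n=\mathbf R_n\mathbf w_n+\mathbf q_n$ and $\mathbf r_{n-1}=(\mathbf R_{n-1}+\mathbf M_n)\mathbf w_n$ shows that the $n$th bracket on the right equals $g_n(\mathbf w_n)+V_n-V_{n-1}$. Sum over $n$ and use $\sum_ng_n(\mathbf w)+a\|\mathbf w\|^2\ge-V_N$. □

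Take $a=\alpha$, $\mathbf M_n=\mathbf S_n\otimes\mathbf z_n\mathbf z_n^{\mathrm T}$, and $\mathbf q_n=\mathbf t_n\otimes\mathbf z_n$. This gives the RLSKRG with its correlation matrix updated before the prediction. Since $\mathbf R_n\succeq\mathbf I\otimes(\alpha\mathbf I+\sum_{i\le n}\mathbf z_i\mathbf z_i^{\mathrm T})$, this centralized algorithm satisfies

$$\mathrm{Reg}_N\le PD\log\Big(1+\frac{2N}{\alpha D}\Big). \tag{5}$$

On a static graph, we also have $\mathbf R_n\succeq\mathbf S\otimes(\frac\alpha\kappa\mathbf I+\sum_{i\le n}\mathbf z_i\mathbf z_i^{\mathrm T})$, and hence

$$\mathrm{Reg}_N\le QD\log\Big(1+\frac{2\kappa N}{\alpha D}\Big). \tag{6}$$

## III. Local Recursive Least Squares KRG

### A. The Main Recursion

The RLSKRG applies a $KD\times K$ gain matrix to the error $\mathbf t_n-\mathbf S\hat{\mathbf y}_n$, where $\hat{\mathbf y}_n$ is the *a priori* estimate. **Algorithm 1** keeps this error but uses a gain that does not involve the graph. It compensates by correcting the output, in the manner of an extragradient step [17].

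The correction is safe when the sample has leverage at most $1/\kappa$. We call such instants *regular* and the others *novel*. Novel instants are handed to an auxiliary predictor, whose output then serves as the training target.

**Algorithm 1: Local RLSKRG**

> Initialization: $\mathbf A_0=\frac\alpha2\mathbf I_D$; $\mathbf H_0=\mathbf 0_{D\times K}$.
>
> Learning: at each instant $n$, set $\hat{\mathbf y}_n=\mathbf H_{n-1}^{\mathrm T}\mathbf z_n$.
>
> **If** $\mathbf z_n^{\mathrm T}\mathbf A_{n-1}^{-1}\mathbf z_n\le1/\kappa$ (regular instant):
> - $\mathbf A_n=\mathbf A_{n-1}+\mathbf z_n\mathbf z_n^{\mathrm T}$ and $\gamma_n=\mathbf z_n^{\mathrm T}\mathbf A_n^{-1}\mathbf z_n$;
> - exchange $\hat{\mathbf y}_n$ and output $\mathbf y_n=\hat{\mathbf y}_n-\gamma_n\mathbf S_n\hat{\mathbf y}_n$;
> - $\mathbf H_n=\mathbf H_{n-1}+\mathbf A_n^{-1}\mathbf z_n(\mathbf t_n-\mathbf S_n\hat{\mathbf y}_n)^{\mathrm T}$.
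>
> **Else** (novel instant):
> - output the auxiliary prediction $\mathbf y_n$;
> - $\mathbf A_n=\mathbf A_{n-1}+\frac14\mathbf z_n\mathbf z_n^{\mathrm T}$;
> - $\mathbf H_n=\mathbf H_{n-1}+\frac14\mathbf A_n^{-1}\mathbf z_n(\mathbf y_n-\hat{\mathbf y}_n)^{\mathrm T}$.

The matrix $\mathbf A_n$ and the set $\mathcal M$ of novel instants depend only on the inputs. Node $k$ stores column $k$ of $\mathbf H_n$ and broadcasts entry $k$ of $\hat{\mathbf y}_n$. The exchanges at novel instants are left to the auxiliary predictor. On time-varying graphs, that predictor simply outputs $\mathbf 0$.

### B. An Accelerated Predictor for Static Graphs

Let $\tau=\lceil1.5\sqrt\kappa\rceil$, and let $T_\tau$ be the Chebyshev polynomial of degree $\tau$. Define

$$r(s)=\frac{T_\tau\big(\frac{\kappa+1-2s}{\kappa-1}\big)}{T_\tau\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad\pi(s)=\frac{3(1-r(s))}{2s}.$$

Since $r(0)=1$, the function $\pi$ is a polynomial of degree $\tau-1$. On $[1,\kappa]$ we have $|r|\le2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^\tau\le2e^{-3}<\frac19$, so

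$$4/3\le s\,\pi(s)\le5/3\quad\text{for }s\in[1,\kappa]. \tag{7}$$

Thus $\pi(\mathbf S)$ overshoots $\mathbf S^{-1}$. The overshoot will pay for training Algorithm 1 on predictions instead of targets.

On a stream of samples $(\mathbf z_j,\mathbf t_j)$, the *base predictor* is

$$\begin{aligned}\mathbf C_j&=a\mathbf I+\sum_{i\le j}\mathbf z_i\mathbf z_i^{\mathrm T},\qquad a=\frac{\alpha}{3\kappa\tau},\\ \mathbf y_j&=\Big(\sum_{i<j}\mathbf u_i\mathbf z_i^{\mathrm T}\Big)\mathbf C_j^{-1}\mathbf z_j,\\ \mathbf u_j&=\mathbf y_j+\pi(\mathbf S)(\mathbf t_j-\mathbf S\mathbf y_j).\end{aligned} \tag{8}$$

Computing $\mathbf y_j$ needs no communication, whereas $\mathbf u_j$ needs $\tau$ scalar exchanges. **Algorithm 2** therefore learns from only one sample in $\tau$. Chebyshev acceleration [14], random subsampling of feedback [16], and interleaved copies [11], [12] are established techniques.

**Algorithm 2: Accelerated predictor**

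> Initialization: divide the instants served by the predictor into consecutive blocks of $\tau$ instants. Create one copy of (8) for odd blocks and one for even blocks.
>
> Learning: in each block,
> - at each instant, output what this block's copy would output if the current sample were the next one in its stream;
> - use the shared seed to select one instant of the block uniformly, and append only that sample to the stream;
> - compute its vector $\mathbf u$ during the $\tau$ exchanges of the following block.

Each copy is up to date by the time it is next used.

## IV. Regret Analysis

Write $\bar{\mathbf y}_n=\mathbf H_{\rm opt}^{\mathrm T}\mathbf z_n$ and

$$F_n(\mathbf y)=f_n(\mathbf y)-f_n(\bar{\mathbf y}_n)+\tfrac14\|\mathbf y-\bar{\mathbf y}_n\|^2.$$

### A. Analysis of the Main Recursion

**Lemma 2.** Under **A1**–**A2**, Algorithm 1 with any auxiliary predictor satisfies

$$\mathrm{Reg}_N\le PD\log\Big(1+\frac{4N}{\alpha D}\Big)+\sum_{n\in\mathcal M}F_n(\mathbf y_n)-\frac\alpha2\|\mathbf H_{\rm opt}\|_{\mathrm F}^2. \tag{9}$$

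Moreover,

$$|\mathcal M|\le\frac{25\kappa^2D}{\alpha}\quad\text{and}\quad|\mathcal M|\le5\kappa D\log\Big(1+\frac{25\kappa^2}{\alpha^2}\Big). \tag{10}$$

*Proof.* We use the usual second-order potential [18],

$$\Phi_n=\mathrm{tr}\big[(\mathbf H_n-\mathbf H_{\rm opt})^{\mathrm T}\mathbf A_n(\mathbf H_n-\mathbf H_{\rm opt})\big].$$

Both updates have the form $\mathbf A_n=\mathbf A_{n-1}+c\,\mathbf z_n\mathbf z_n^{\mathrm T}$ and $\mathbf H_n=\mathbf H_{n-1}+\mathbf A_n^{-1}\mathbf z_n\mathbf g^{\mathrm T}$. Put $\gamma=\mathbf z_n^{\mathrm T}\mathbf A_n^{-1}\mathbf z_n$ and drop the time index. Expanding gives

$$\Phi_n-\Phi_{n-1}=c\|\hat{\mathbf y}-\bar{\mathbf y}\|^2+2\mathbf g^{\mathrm T}(\hat{\mathbf y}-\bar{\mathbf y})+\gamma\|\mathbf g\|^2. \tag{11}$$

At a novel instant, $c=\frac14$, $\mathbf g=c(\mathbf y-\hat{\mathbf y})$, and $c\gamma\le1$. Hence $\Phi_n-\Phi_{n-1}\le\frac14\|\mathbf y-\bar{\mathbf y}\|^2$, that is,

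$$f(\mathbf y)-f(\bar{\mathbf y})\le\Phi_{n-1}-\Phi_n+F(\mathbf y). \tag{12}$$

At a regular instant, $c=1$ and $\mathbf g=\mathbf t-\mathbf S\hat{\mathbf y}=-\frac12\nabla f(\hat{\mathbf y})$. From $\mathbf S\succeq\mathbf I$ and (11),

$$f(\hat{\mathbf y})-f(\bar{\mathbf y})=-2\mathbf g^{\mathrm T}(\hat{\mathbf y}-\bar{\mathbf y})-\|\hat{\mathbf y}-\bar{\mathbf y}\|^2_{\mathbf S}\le\Phi_{n-1}-\Phi_n+\gamma\|\mathbf g\|^2.$$

Let $\mathbf s=\mathbf S\hat{\mathbf y}$, so that $\mathbf y=\hat{\mathbf y}-\gamma\mathbf s$ and $\mathbf t=\mathbf g+\mathbf s$. Regularity gives $\gamma\mathbf S\preceq\mathbf I$, and therefore

$$f(\mathbf y)-f(\hat{\mathbf y})=2\gamma\mathbf g^{\mathrm T}\mathbf s+\gamma^2\|\mathbf s\|_{\mathbf S}^2\le\gamma\big(\|\mathbf t\|^2-\|\mathbf g\|^2\big).$$

When the last two displays are added, the terms in $\|\mathbf g\|^2$ cancel:

$$f(\mathbf y)-f(\bar{\mathbf y})\le\Phi_{n-1}-\Phi_n+\gamma\|\mathbf t\|^2. \tag{13}$$

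Summing (12) and (13), with $\Phi_0=\frac\alpha2\|\mathbf H_{\rm opt}\|_{\mathrm F}^2$, $\Phi_N\ge0$, and (4), proves (9).

For (10), let $\mathbf B_n=\frac\alpha2\mathbf I+\frac14\sum_{i\in\mathcal M,\,i\le n}\mathbf z_i\mathbf z_i^{\mathrm T}$. Since $\mathbf B_{n-1}\preceq\mathbf A_{n-1}$, each novel instant increases $\log\det\mathbf B_n$ by at least $\log(1+\frac1{4\kappa})\ge\frac1{5\kappa}$. By the second inequality in (4), $x=|\mathcal M|/D$ satisfies $x\le5\kappa\log(1+x/\alpha)$. Using $\log(1+u)\le\sqrt u$ gives $x\le25\kappa^2/\alpha$. Substituting this back gives the second bound. □

**Theorem 1.** Under **A1**–**A2**, for every sequence of graphs, Algorithm 1 with auxiliary prediction $\mathbf 0$ satisfies

$$\mathrm{Reg}_N\le PD\log\Big(1+\frac{4N}{\alpha D}\Big)+7\kappa QD\log\Big(1+\frac{25\kappa^2}{\alpha^2}\Big). \tag{14}$$

*Proof.* We have $F_n(\mathbf 0)\le2\mathbf t_n^{\mathrm T}\bar{\mathbf y}_n-\frac34\|\bar{\mathbf y}_n\|^2_{\mathbf S_n}\le\frac43Q$. Apply (9) and (10). □

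**Remark 1.** This algorithm is deterministic, so (14) also holds for data chosen in response to past predictions. The graphs need not be connected.

### B. Analysis of the Accelerated Predictor

**Lemma 3.** Assume **A1**–**A3** and a static graph. If Algorithm 2 serves a deterministic set $\mathcal I$ of $m$ instants, then

$$\mathrm E\sum_{n\in\mathcal I}F_n(\mathbf y_n)\le\frac\alpha2\|\mathbf H_{\rm opt}\|_{\mathrm F}^2+6\tau QD\log\Big(1+\frac{6\kappa m}{\alpha D}\Big).$$

*Proof.* First consider (8) on an arbitrary stream. Fix a unit eigenvector of $\mathbf S$ with eigenvalue $s$. Let $y_j,\bar y_j,t_j,u_j$ be the components along it, and let $\mathbf h$ be its image under $\mathbf H_{\rm opt}$. With $\rho=s\pi(s)$ and $\mu_j=t_j/s$, we have $u_j=y_j+\rho(\mu_j-y_j)$.

Apply Lemma 1 with $\mathbf M_j=\mathbf z_j\mathbf z_j^{\mathrm T}$ and $\mathbf q_j=u_j\mathbf z_j$. Since $\gamma_j:=\|\mathbf z_j\|^2_{\mathbf C_j^{-1}}\le\|\mathbf z_j\|^2_{\mathbf C_{j-1}^{-1}}$, we obtain

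$$\sum_j\big[2\rho(\mu_j-y_j)(\bar y_j-y_j)-(\bar y_j-y_j)^2\big]\le a\|\mathbf h\|^2+\sum_j\gamma_j(u_j^2-y_j^2). \tag{15}$$

After multiplication by $s/\rho$, the bracket becomes

$$s(y_j-\mu_j)^2-s(\bar y_j-\mu_j)^2+s(1-1/\rho)(y_j-\bar y_j)^2,$$

and $s(1-1/\rho)\ge\frac14$ by (7). On the right side, $u_j=\rho\mu_j-(\rho-1)y_j$. Maximizing over $y_j$ gives

$$\frac s\rho(u_j^2-y_j^2)\le\frac s\rho\cdot\frac{\rho^2\mu_j^2}{1-(\rho-1)^2}=\frac{t_j^2}{s(2-\rho)}\le\frac{3t_j^2}s.$$

Summing over an orthonormal eigenbasis and using (4) yields

$$\sum_jF_j(\mathbf y_j)\le\tfrac34a\kappa\|\mathbf H_{\rm opt}\|_{\mathrm F}^2+3QD\log\Big(1+\frac{\sum_j\|\mathbf z_j\|^2}{aD}\Big). \tag{16}$$

Now consider Algorithm 2. Pad the last block with samples $\mathbf z=\mathbf 0$, $\mathbf t=\mathbf 0$, on which the prediction and $F$ vanish. By **A3**, the functions $F_n$ do not depend on the seed. The predictions in a block do not depend on which of its instants is selected. Conditionally on earlier selections, the expected value of $F_n(\mathbf y_n)$ at the selected instant is therefore its average over the block.

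It follows that $\mathrm E\sum_{n\in\mathcal I}F_n(\mathbf y_n)$ equals $\tau$ times the expected left side of (16), summed over the two copies. For each copy, $\mathrm E\sum_j\|\mathbf z_j\|^2\le2m/\tau$. Jensen's inequality and the value of $a$ finish the proof. □

**Theorem 2.** Assume **A1**–**A3** and a static graph. Algorithm 1, with Algorithm 2 as auxiliary predictor, satisfies

$$\mathrm E[\mathrm{Reg}_N]\le PD\log\Big(1+\frac{4N}{\alpha D}\Big)+6\tau QD\log\Big(1+\frac{150\kappa^3}{\alpha^2}\Big). \tag{17}$$

Algorithm 2, used alone at all instants, satisfies

$$\mathrm E[\mathrm{Reg}_N]\le6\tau QD\log\Big(1+\frac{6\kappa N}{\alpha D}\Big). \tag{18}$$

*Proof.* For (17), combine (9), the first bound in (10), and Lemma 3 with $\mathcal I=\mathcal M$. For (18), take $m=N$ in Lemma 3 and use $f_n(\mathbf y)-f_n(\bar{\mathbf y}_n)\le F_n(\mathbf y)$. □

## V. Lower Bounds

In this section, $\alpha\le1$ and $\kappa$ exceeds a sufficiently large absolute constant. Messages may have any size, and the nodes may know the whole graph sequence. We construct random instances, independent of the seed. A bound on the average regret then holds for at least one fixed instance.

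### A. Features and Graphs

With probability one, the first coordinates of $\mathbf v_1,\dots,\mathbf v_D$ are linearly independent over the rationals. By Kronecker's theorem, a line with such a direction is dense in the $D$-dimensional torus. Hence the image of the RFF map is dense in the cube $\mathcal Z=[-\sqrt{2/D},\sqrt{2/D}]^D$.

Our instances use finitely many feature vectors in $\mathcal Z$ and finitely many comparison matrices $\mathbf H$. Assign to each such vector one input whose features approximate it. The input reveals nothing beyond that vector, so our bounds on the algorithm's loss are unaffected. The cost of each comparison matrix changes by an arbitrarily small amount. We may therefore choose $\mathbf z_n\in\mathcal Z$ freely.

The cube contains the orthonormal discrete cosine basis $\mathbf d_1,\dots,\mathbf d_D$. Unused instants have $\mathbf z_n=\mathbf 0$ and $\mathbf t_n=\mathbf 0$. Unused nodes are isolated and have zero targets. Neither can reduce the regret, so we omit both.

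Set $\ell=\lfloor\Lambda/1500\rfloor$ and $K_0=6\ell$. We take $\kappa$ large enough that $\ell\ge11^4$.

**Lemma 4.** There are connected graphs $\mathcal G_1,\dots,\mathcal G_{2\ell}$ on the nodes $1,\dots,K_0$, all equal in the static case, whose matrices $\mathbf S_i$ have the following properties.

- **G1**: No edge of $\mathcal G_i$ joins a node $k\le2i-2$ to a node $k'\ge2i$.
- **G2**: On $\mathbf 1^\perp$, the eigenvalues of $\mathbf S_i$ lie in $[200,\kappa]$.
- **G3**: $\|\mathbf e_{2i}\|^2_{\mathbf S_i^{-1}}\le1/\ell$.

*Proof.* Property **G3** is equivalent to $\ell y_{2i}^2\le\|\mathbf y\|^2_{\mathbf S_i}$ for all $\mathbf y$.

In the static case, take the path with edge weight $w$ given by $\beta w=(\kappa-1)/4$. Then **G1** holds. The nonzero eigenvalues of the unweighted path Laplacian $\mathbf L_0$ lie in $[4/K_0^2,4]$, and $K_0\le\sqrt\kappa/250$. This gives **G2**. Some node $k$ has $y_k^2\le\|\mathbf y\|^2/K_0$. Applying the Cauchy–Schwarz inequality along the path from $k$ to $2i$ gives

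$$y_{2i}^2\le\frac2{K_0}\|\mathbf y\|^2+2K_0\,\mathbf y^{\mathrm T}\mathbf L_0\mathbf y\le\frac2{K_0}\|\mathbf y\|^2_{\mathbf S_i},$$

which implies **G3**.

In the time-varying case, $\mathcal G_i$ joins node $2i-1$ to all other nodes and joins node $2i$ to all nodes $k>2i$. The edge weight is given by $\beta w=(\kappa-1)/K_0\ge199$. Again **G1** holds. An unweighted graph that contains a spanning star has its nonzero Laplacian eigenvalues in $[1,K_0]$, which gives **G2**. Finally, there are at least $2\ell$ nodes $k>2i$, so

$$\|\mathbf y\|^2_{\mathbf S_i}\ge\sum_{k>2i}\big[y_k^2+(y_k-y_{2i})^2\big]\ge\ell y_{2i}^2.\qquad\square$$

Paths and stars with a moving center are the hard networks in offline decentralized optimization [14], [15], from which we borrow them.

### B. A Pulse Faster than the Messages

**Lemma 5.** For $K\ge K_0$ and $0<\delta<1$,

$$\mathcal R_N\ge\frac\ell{K_0}\cdot\frac{1-\delta}{(1+2\delta)^2}\,\min\{P,\ell Q\}\,D\log\Big(1+\frac{\lfloor N/(D\ell)\rfloor}{1+\delta^{-3}}\Big). \tag{19}$$

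With $\ell$ and $K_0$ replaced by $1$, the bound holds even for centralized algorithms.

*Proof.* Let $m=\lfloor N/(D\ell)\rfloor$ and $b=\delta^{-3}$. Each basis vector $\mathbf d$ is used as the feature vector for $m$ blocks of $\ell$ instants, with independent randomness for different basis vectors. By orthogonality, the contributions to (3) add, so we analyze one basis vector.

Let $\sigma_j$ be independent uniform signs. Starting from $\xi_0=0$, define

$$\varepsilon_j=\begin{cases}\sigma_j,&|\xi_{j-1}|<\delta,\\0,&\text{otherwise},\end{cases}\qquad\xi_j=\xi_{j-1}+\frac{\varepsilon_j}{b+j}.$$

This martingale satisfies $|\xi_j|\le2\delta$ and $\mathrm E[\xi_j^2]\le1/b$. Chebyshev's inequality then gives $\mathrm E[\varepsilon_j^2]\ge1-\delta$. By induction,

$$\sum_{j=1}^m(\xi_{j-1}+\varepsilon_j)=(b+m)\xi_m. \tag{20}$$

At the $i$th instant of block $j$, use the graph $\mathcal G_i$ and the target

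$$\mathbf t=\eta\Big(\frac{\xi_{j-1}}{K_0}\mathbf 1+\varepsilon_j\mathbf e_{2i}\Big),\qquad\eta^2=\frac{\min\{P,\ell Q\}}{(1+2\delta)^2}.$$

We have $\|\mathbf t\|\le\eta(1+2\delta)$ and, by **G3**, $\|\mathbf t\|_{\mathbf S_i^{-1}}\le\eta(1+2\delta)/\sqrt\ell$. Thus **A2** holds.

*Loss of the algorithm.* Condition on the seed and on all earlier blocks. At the start of the $i$th instant, only nodes $k\le2i-2$ can have a state that depends on $\sigma_j$. This follows by induction: by **G1**, the exchange can add only node $2i-1$, and the observation then adds only node $2i$. In particular, node $2i$ makes its prediction without information on $\sigma_j$. The pulse contributes zero to $\mathrm E[\mathbf t^{\mathrm T}\mathbf y]$, and

$$\mathrm E[f(\mathbf y)]\ge\mathrm E\Big[\|\mathbf y\|^2-\frac{2\eta\xi_{j-1}}{K_0}\mathbf 1^{\mathrm T}\mathbf y\Big]\ge-\frac{\eta^2}{K_0}\mathrm E[\xi_{j-1}^2].$$

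*Cost of a comparison matrix.* Take $\mathbf H=(\eta\xi_m/K_0)\,\mathbf d\mathbf 1^{\mathrm T}$. Since $\mathbf S_i\mathbf 1=\mathbf 1$, its loss at each instant of block $j$ is

$$\frac{\eta^2}{K_0}\big[\xi_m^2-2\xi_m(\xi_{j-1}+\varepsilon_j)\big].$$

Its ridge penalty is $\alpha\eta^2\xi_m^2/K_0\le\ell b\,\eta^2\xi_m^2/K_0$. By (20), its total cost is at most $-(\ell\eta^2/K_0)(b+m)\xi_m^2$.

The expected regret for this basis vector is therefore at least

$$\frac{\ell\eta^2}{K_0}\mathrm E\Big[(b+m)\xi_m^2-\sum_{j=1}^m\xi_{j-1}^2\Big]=\frac{\ell\eta^2}{K_0}\sum_{j=1}^m\frac{\mathrm E[\varepsilon_j^2]}{b+j}.$$

The equality follows by telescoping $(b+j)\mathrm E[\xi_j^2]=(b+j)\mathrm E[\xi_{j-1}^2]+\mathrm E[\varepsilon_j^2]/(b+j)$. The last sum is at least $(1-\delta)\log(1+m/(b+1))$, which proves (19).

For the final claim, use a single node that carries the pulse itself, with blocks of one instant. No online algorithm sees $\sigma_j$ before predicting, so the same calculation applies. □

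The single-node case recovers, in the present setting, the classical lower bound of Vovk [4].

### C. An Unavoidable Transient

**Lemma 6.** Let $K\ge K_0$ and $J=\lfloor\log(\sqrt\ell/\alpha)/(2\log11)\rfloor$. If $N\ge\lfloor D/2\rfloor J\ell$, then

$$\mathcal R_N\ge\lfloor D/2\rfloor\,J\ell\,Q/30. \tag{21}$$

*Proof.* Note that $J\ge1$. Group the basis vectors into $\lfloor D/2\rfloor$ disjoint pairs. Each pair $(\mathbf d,\mathbf d')$ is used for $J$ blocks of $\ell$ instants, with independent randomness. The contributions of the pairs again add.

We use the binary-search construction familiar from mistake bounds [19], so that one model fits $J$ independent uniform signs $\sigma_j$. Put $\theta_j=\sum_{i\le j}\sigma_i11^{-i}$ and

$$\mathbf z^{(j)}=\tfrac12\,11^{j-J}(\mathbf d-\theta_{j-1}\mathbf d')\in\mathcal Z,\qquad\mathbf w=2\cdot11^J(\theta_J\mathbf d+\mathbf d').$$

The vector $\mathbf z^{(j)}$ does not depend on $\sigma_j$. Since $\mathbf w^{\mathrm T}\mathbf z^{(j)}=11^j(\theta_J-\theta_{j-1})$,

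$$|\mathbf w^{\mathrm T}\mathbf z^{(j)}-\sigma_j|\le0.1,\qquad\alpha\|\mathbf w\|^2\le8\alpha\,11^{2J}\le8\sqrt\ell\le0.07\ell. \tag{22}$$

Let $\boldsymbol\varphi$ equal $3$ on nodes $1,\dots,2\ell$ and $0$ elsewhere. Block $j$ uses the graphs $\mathcal G_{\ell+1},\dots,\mathcal G_{2\ell}$ in order, the feature vector $\mathbf z^{(j)}$, and the target $\eta\sigma_j\boldsymbol\varphi$, where now $\eta^2=Q/(3K_0)$. Since $\|\boldsymbol\varphi\|^2=3K_0$, **A2** holds.

Put $\boldsymbol\psi_i=\mathbf S_i^{-1}\boldsymbol\varphi$. The vector $\boldsymbol\varphi-\mathbf 1$ is orthogonal to $\mathbf 1$ and has squared norm $2K_0$. By **G2**,

$$\|\boldsymbol\psi_i-\mathbf 1\|_{\mathbf S_i}=\|\boldsymbol\varphi-\mathbf 1\|_{\mathbf S_i^{-1}}\le0.1\sqrt{K_0}. \tag{23}$$

By (2), we may measure every loss as $\|\mathbf y-\eta\sigma_j\boldsymbol\psi_i\|_{\mathbf S_i}^2$.

*Loss of the algorithm.* Condition on the seed and the earlier blocks. By **G1** and induction, after the exchange on $\mathcal G_i$ only nodes $k\le2i-1$ can depend on $\sigma_j$. The $K_0/3$ nodes $k>4\ell$ thus predict independently of $\sigma_j$ throughout the block. By $\mathbf S_i\succeq\mathbf I$ and (23), the expected loss at each instant is at least

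$$\eta^2\sum_{k>4\ell}(\boldsymbol\psi_i)_k^2\ge\eta^2K_0\big(1/\sqrt3-0.1\big)^2\ge0.22\,\eta^2K_0.$$

*Cost of a comparison matrix.* Take $\mathbf H=\eta\,\mathbf w\mathbf 1^{\mathrm T}$. By (22) and (23), its loss at each instant is at most $(0.1+0.1)^2\eta^2K_0$. Its ridge penalty is at most $0.07\,\ell\eta^2K_0$.

Each pair therefore contributes at least $\ell\eta^2K_0(0.18J-0.07)\ge J\ell Q/30$. □

### D. The Minimax Regret

**Theorem 3.** There are absolute constants $c,C,\kappa_0>0$ such that the following holds for almost every draw of the Fourier features, in both the static and the time-varying case. If $\kappa\ge\kappa_0$, $K\ge\Lambda$, $D\ge2$, $0<\alpha\le1$, and $N\ge D\Lambda\log(\kappa/\alpha)$, then

$$c\le\frac{\mathcal R_N}{D\min\{P,\Lambda Q\}\log(N/D)+D\Lambda Q\log(\kappa/\alpha)}\le C.$$

If in addition $P=Q$, then $\mathcal R_N/\log N\to QD$ as $N\to\infty$ with the other parameters fixed. The upper bounds need at most one scalar broadcast per node and sample.

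*Proof.* For the upper bound in the static case, use (17) when $P\le\Lambda Q$ and (18) otherwise. In the time-varying case, **A1**–**A2** imply $\|\mathbf t_n\|^2\le\kappa Q$. We may thus use (14) with $P$ replaced by $\min\{P,\kappa Q\}$. In these bounds, each logarithm involving $N$ is $O(\log(N/D)+\log(\kappa/\alpha))$, and each of the others is $O(\log(\kappa/\alpha))$.

For the lower bound, $\ell$ is of order $\Lambda$, and $J$ is of order $\log(\kappa/\alpha)$. Also $J\ell\le\Lambda\log(\kappa/\alpha)$, so Lemma 6 applies and gives a constant multiple of the second term of the denominator. If $N/D<\kappa^2$, the first term is at most twice the second. If $N/D\ge\kappa^2$, apply (19) with $\delta=\frac12$. Its logarithm is at least

$$\log\frac{N}{9D\ell}\ge\log\frac N{D\kappa}\ge\frac12\log\frac ND,$$

so it gives a constant multiple of the first term. The larger of the two lower bounds is at least half their sum.

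For $P=Q$, (14) gives $\limsup\mathcal R_N/\log N\le QD$. The single-node case of Lemma 5, followed by $\delta\to0$, gives the matching lower limit. □

**Remark 2.** By (6) and the single-node bound, the centralized minimax regret on static graphs is $(1+o(1))QD\log N$ for every $P\ge Q$. For large $N$, the ratio of local to centralized minimax regret is therefore of order $\min\{P/Q,\sqrt\kappa\}$. It tends to $1$ when $P=Q$. By (5), the last statement also holds for time-varying graphs.

**Remark 3.** The additive term is caused by locality. For $P=Q$ and $N=\lceil D\Lambda\log(\kappa/\alpha)\rceil$, the centralized bound (5) is $O(QD\log(\kappa/\alpha))$. Every local algorithm has worst-case regret $\Omega(QN)$ at this horizon, the same order as always predicting zero.

## VI. Discussion on Complexity

The inverses of $\mathbf A_n$ and $\mathbf C_j$ are maintained by rank-one updates in $O(D^2)$ operations. They depend only on the inputs and the seed, so they can be computed once or replicated at the nodes. Beyond this, node $k$ needs $O(D+\deg k)$ operations per sample.

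On a single machine, the total is $O(D^2+KD+|\mathcal E_n|)$ per sample, where $\mathcal E_n$ is the current edge set. The efficient RLSKRG of [1] uses on the order of $D^3+D^2K+DK^2$ operations per sample and requires the eigendecomposition of a fixed Laplacian. In exchange for these savings, our algorithms do not reproduce the batch coefficients. They match the batch cost up to the stated regret.

## VII. Discussion on Applicability

Theorems 1 and 2 apply to all graphs satisfying their assumptions. Theorem 3 is a worst-case statement over graphs and data, and a particular network or independent data may allow smaller regret. The constants in the lower bounds, including $\kappa_0$, are large and have not been optimized. The density argument in Section V-A also uses inputs of unrestricted norm.

Regret is measured in the KRG objective, which includes the smoothness penalty. Messages are real numbers, and quantization is not considered. The input must be available at all nodes, which fits the KRG model of one graph-agnostic input driving the whole output signal.

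## VIII. Conclusion

This paper determined, up to absolute constants and in the range of Theorem 3, how far online KRG can be improved at the communication cost of the SGKRG. When only the energy of the targets is bounded, one scalar broadcast per sample attains the centralized coefficient of $\log N$. The remaining price is a transient of order $D\sqrt\kappa\log(\kappa/\alpha)$ samples on static graphs and $D\kappa\log(\kappa/\alpha)$ samples on time-varying graphs. When the targets are rough on a static graph, local algorithms lose a persistent factor of order $\min\{P/Q,\sqrt\kappa\}$ in the worst case. Longer messages remove neither cost.
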